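\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\Bb}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\PR}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\emme}{\mathfrak m}
\newcommand{\esse}{\mathfrak s}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\argmax}{argmax}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{restatedin}{Proposition}
\newenvironment{restated}[1]
  {\renewcommand\therestatedin{#1}\restatedin}{\endrestatedin}

\title{Wide stochastic networks: an elementary proof of the Gaussian limit}
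\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clerico, Deligiannidis and Doucet showed that a shallow stochastic network of
width $n$ has a Gaussian output up to an error $O(1/\sqrt n)$, both at
initialisation and throughout lazy training. Their proof combines Bentkus'
multivariate Berry--Esseen theorem with a long perturbative analysis. We give a
short self-contained proof that needs neither. The noise of the output layer
supplies the smoothing for Lindeberg's replacement argument, and the training is
handled by counting the nodes that move. We recover their explicit bound,
numerical constant included, and find that it holds in total variation.
\end{abstract}

\noindent\textbf{Keywords:} Infinite width; Gaussian limit; Lindeberg's method;
Stochastic networks.

\section{Introduction}
Neural networks often become easier to describe as they grow. The classical
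example goes back to \citet{neal}: with random weights and many hidden nodes, the
output is nearly normal. For centred Gaussian weights, this approximation now
comes with sharp rates \citep{favaro,celli}.

In a \emph{stochastic} network the weights remain random after initialisation, and
the training acts on their means and standard deviations. Such models can be
trained by minimising a PAC-Bayesian generalisation bound \citep{dziugaite}, a
task that is much easier when the law of the output is known. With this
motivation, \citet{clerico23} proved a Gaussian limit for networks with one hidden
layer. Their result has two parts. First, the error of the Gaussian approximation
on convex sets is at most $\kappa q^{1/4}B/\sqrt n$, where $n$ is the width, $q$
the output dimension, $\kappa<4$, and $B$ is controlled by an explicit ratio of
moments. Second, $B=O(1)$ uniformly on any ball of fixed radius around a random
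initialisation. The first part is deduced from the theorem of \citet{bentkus},
which relies on smoothing inequalities and on the Gaussian perimeter of convex
sets (see \citealp{raic}, and \citealp{ling,zhilovaA} for recent dimension-free
versions). The second is obtained by expanding the contribution of each node
around its initial value and estimating the cross terms one at a time. We are not
aware of any other proof.

In the present work we prove both parts from Taylor's formula and the inequalities
of H\"older, Chebyshev and Kolmogorov. For the first part, we replace the nodes'
contributions by Gaussian vectors, one after the other. At each step the rest of
the sum is conditionally Gaussian, and so it smooths the indicator of any Borel
set. Convexity plays no role, and there is no artificial noise to remove at the
end. For the second part, we never estimate how much $B$ changes. A positive
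fraction of the nodes starts in a region where each contributes a fixed amount of
variance, and lazy training can displace only a few of them. The two arguments are
independent, and each can replace the corresponding half of the original proof.

Several of our ingredients have a history. The replacement scheme is due to
\citet{lindeberg}. Smoothing with the Gaussian summands already inserted is
classical \citep[e.g.,][]{bolthausen}, as is the use of a regular component of the
summands to reach total variation \citep[e.g.,][]{bally}. The conditional
Gaussianity of the output was used for training by \citet{biggs} and
\citet{clerico22}, and for limit theorems with centred weights by \citet{favaro}
and \citet{celli}. \citet{coker} control the first two moments of the output of a
wide network through a Kullback--Leibler constraint. Closest to our first part are
\citet{giovagnini}, who run Lindeberg's method in total variation for networks
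with centred weights, smoothing with Gaussian biases (absent here), and
\citet[Section~5.2]{zhilovaB}, who compares a Gaussian mixture with a Gaussian on
ellipsoids by stepwise updates, paying for the probability that a lower bound
fails along the way.

\section{Stochastic networks}
We keep the setting of \citet{clerico23}. The network is the random map
$F(x)=W^1\phi(W^0x)$ from $\R^p$ to $\R^q$, with $n$ hidden nodes, activation
function $\phi$, and weights
$$W^1_{ij}=\tfrac1{\sqrt n}(\esse^1_{ij}\zeta^1_{ij}+\emme^1_{ij})\,;\qquad
W^0_{jk}=\tfrac1{\sqrt p}(\esse^0_{jk}\zeta^0_{jk}+\emme^0_{jk})\,.$$
The $\zeta$'s are independent standard normals, and $\Pp$, $\E$, $\V$ refer to
their randomness, with the hyper-parameters $(\emme,\esse)$ held fixed. We fix an
input $x$ and drop it from the notation. The norm $\|\cdot\|$ is Euclidean, and
$\TV(X,Y)=\sup_A|\Pp(X\in A)-\Pp(Y\in A)|$, where $A$ runs over the Borel sets.

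\subsection{Infinite-width limit}
Let $\Phi_j=\phi((W^0x)_j)$, and let $w_j$, $\emme^1_j$, $\esse^1_j$ be the $j$-th
columns of $\sqrt n\,W^1$, $\emme^1$, $\esse^1$. Then
$$F=\frac1{\sqrt n}\sum_{j=1}^n\Phi_jw_j\,,\qquad
w_j\sim\mathcal N\big(\emme^1_j,\diag(\esse^1_j)^2\big)\,,$$
and $\Phi_1,\dots,\Phi_n,w_1,\dots,w_n$ are independent. We assume that the
$\Phi_j$'s have finite third moments, as they do when $\phi$ is Lipschitz. With
$\sigma_j=\min_i|\esse^1_{ij}|$, we have
\begin{equation}\label{eq:cov}
\Cov[\Phi_jw_j]=\E[\Phi_j^2]\diag(\esse^1_j)^2
+\V[\Phi_j]\,\emme^1_j(\emme^1_j)^\top\succeq\sigma_j^2\,\E[\Phi_j^2]\Id\,.
\end{equation}
Denote as $M$ and $Q$ the mean and covariance of $F$, and define
\begin{equation}\label{eq:B}
H=\frac1n\sum_{j=1}^n\sum_{i=1}^q
\big(2|\esse^1_{ij}|^3+8|\emme^1_{ij}|^3\big)\E[|\Phi_j|^3]\,;\quad
\Theta=\frac1n\sum_{j=1}^n\sigma_j^2\,\E[\Phi_j^2]\,;\quad
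B=\frac{q^{1/2}H}{\Theta^{3/2}}\,,
\end{equation}
with $B=\infty$ if $\Theta=0$. This is the explicit ratio in the statement of
\citet{clerico23}.\footnote{Their statement specifies $B$ only as a quantity
bounded by this ratio. Their appendix takes it to be the Lyapunov ratio in
Bentkus' theorem. Proposition~\ref{prop:lazy} holds for that choice too; see
Appendix~\ref{app:lyap}.}

\begin{proposition}\label{prop:tv}
Let $Z\sim\mathcal N(M,Q)$. For any input, width and hyper-parameters,
$$\TV(F,Z)\le\kappa\,\frac{B(\emme,\esse)}{\sqrt n}\,,\qquad
\kappa=\frac{8\sqrt{17}}9<4\,.$$
\end{proposition}
\begin{proof}[Proof's sketch]
We swap the summands of $F$ with Gaussian vectors having the same two moments. As
long as the conditional covariance of the other summands stays above
$\frac\Theta4\Id$, a swap costs only a third-order Taylor remainder. Kolmogorov's
inequality bounds the probability that this condition ever fails. The full proof
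is in Appendix~\ref{app:tv}.
\end{proof}

Restricting to convex sets gives the original bound, without its factor $q^{1/4}$.
If $B=o(\sqrt n)$, a maximal coupling gives $\Pp(F\neq Z)\to0$, and in particular
$F-Z\to0$ in distribution. The consequence for classifiers also carries over.

\begin{corollary}
Let $\hat f=\argmax_iF_i$ and $\bar f=\argmax_iZ_i$, with ties going to the
smallest index. For every label $y$, we have
$|\Pp(\hat f=y)-\Pp(\bar f=y)|\le\kappa B/\sqrt n$.
\end{corollary}
\begin{proof}
The set $\{z\in\R^q:\argmax_iz_i=y\}$ is Borel.
\end{proof}

\subsection{Initialisation and lazy training}
At initialisation, the means $\widetilde\emme$ are independent standard normals,
independent of the $\zeta$'s, and the standard deviations $\widetilde\esse$ all
equal $1$. We write $\hat\Pp$ and $\hat\E$ for this source of randomness. The
training is lazy if the hyper-parameters remain in a ball
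$$\Bb_J=\big\{(\emme,\esse):\
\|\emme-\widetilde\emme\|^2+\|\esse-\widetilde\esse\|^2\le J^2\big\}\,,$$
where the squared norms sum over all the entries of both layers. We leave out the
trivial case $\phi\equiv0$, where $F=Z=0$.

\begin{proposition}[Initialisation and lazy training]\label{prop:lazy}
Let $\phi\not\equiv0$ be Lipschitz and $x\neq0$. There are constants $c,C>0$,
depending only on $\phi,x,p,q$, such that with $\hat\Pp$-probability at least
$1-C/n$,
$$\sup_{(\emme,\esse)\in\Bb_J}B(\emme,\esse)\le C\Big(1+\frac{J^6}n\Big)
\qquad\text{for all }0\le J\le c\sqrt n\,.$$
\end{proposition}
\begin{proof}[Proof's sketch]
Each of $H$ and $\Theta$ is the average over the nodes of a fixed function. For
$H$, this function has polynomial growth. For $\Theta$, it is non-negative, and
bounded away from zero on a small ball. Order $n$ nodes start well inside this
ball, and only $O(J^2)$ of them can leave it. The full proof is in
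Appendix~\ref{app:lazy}.
\end{proof}

For fixed $J$, we get $B=O(1)$, and hence $\TV(F,Z)=O(1/\sqrt n)$, uniformly on
$\Bb_J$ and in probability with respect to $\hat\Pp$. The cases $J=0$ and $J>0$
give the initialisation and the lazy training results of \citet{clerico23}.

\section{PAC-Bayesian training in the Gaussian limit}
Consider the prior $\PR=\mathcal N(\widetilde\emme,\Id)$ and a posterior
$\Q=\mathcal N(\emme,\diag(\esse)^2)$, with $\esse>0$. As observed by
\citet{clerico23}, the term $\KL(\Q\|\PR)$ in a PAC-Bayesian objective enforces
laziness. Since our radius may grow with the width, the Gaussian limit persists
as long as $\KL(\Q\|\PR)=o(\sqrt n)$.

\begin{corollary}
On the event of Proposition~\ref{prop:lazy}, every such posterior with
$\KL(\Q\|\PR)\le c^2n/2$ satisfies
$$\TV(F,Z)\le\frac{\kappa C}{\sqrt n}\Big(1+\frac{8\,\KL(\Q\|\PR)^3}n\Big)\,.$$
\end{corollary}
\begin{proof}
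We have $2\KL(\Q\|\PR)=\|\emme-\widetilde\emme\|^2
+\sum_\alpha(\esse_\alpha^2-1-2\log\esse_\alpha)$, where $\alpha$ runs over the
weights. As $\log u\le u-1$, each term of the sum is at least
$(\esse_\alpha-1)^2$. So the two propositions apply with $J^2=2\KL(\Q\|\PR)$.
\end{proof}

\section{Conclusions and perspectives}
The Gaussian limit of a shallow stochastic network follows from two facts: the
output layer carries its own smoothing, and lazy training leaves most nodes almost
where they started. Using them directly shortens the proof, and also yields total
variation bounds and balls of growing radius.

We have not reproved Bentkus' theorem, which covers summands with no Gaussian
component; the point is that this network does not need it. Like the original
argument, ours uses the independence of the hidden nodes, and so it does not apply
as it stands to deeper architectures.

\appendix
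\section{Omitted proofs}

\subsection{Infinite-width limit}\label{app:tv}
We start with two standard facts on Gaussian vectors. The derivative estimate
behind the second one can be found in \citet[Lemmas 2.5 and 2.6]{raic}.

\begin{lemma}\label{lemma:gauss}
Let $G$ be a Gaussian vector in $\R^q$, with any mean.
\begin{enumerate}
\item[(a)] $\E[\|G\|^3]\le\sqrt3\,\E[\|G\|^2]^{3/2}$.
\item[(b)] Assume that $\Cov[G]\succeq\Id$. If $X$ and $Y$ are independent of $G$
and have the same mean and covariance, then
$\TV(G+X,G+Y)\le\frac{0.76}6\big(\E[\|X\|^3]+\E[\|Y\|^3]\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each component satisfies $\E[G_i^4]\le3\E[G_i^2]^2$. By Cauchy--Schwarz,
$\E[\|G\|^4]=\sum_{i,k}\E[G_i^2G_k^2]\le3\E[\|G\|^2]^2$ and
$\E[\|G\|^3]^2\le\E[\|G\|^2]\,\E[\|G\|^4]$.

(b) For a Borel set $A$, the function $g(y)=\Pp(G+y\in A)$ is smooth. Given a unit
vector $e$, we can write $G=G'+\zeta e$ in law, with $\zeta\sim\mathcal N(0,1)$
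independent of $G'$, because $\Cov[G]\succeq ee^\top$. Denoting as $\gamma$ the
density of $\zeta$,
$$g(te)-\tfrac12=\int\big(\Pp(G'+ze\in A)-\tfrac12\big)\gamma(z-t)\,\mathrm dz\,,
\qquad\text{so}\qquad
\Big|\frac{\mathrm d^3}{\mathrm dt^3}\,g(te)\Big|\le\frac12\int|\gamma'''|\,.$$
The extrema of $\gamma''(z)=(z^2-1)\gamma(z)$ lie at $0$ and $\pm\sqrt3$, so the
last quantity equals $\gamma(0)+4\gamma(\sqrt3)<0.76$. Hence $g(y)$ is within
$\frac{0.76}6\|y\|^3$ of its second-order Taylor polynomial at the origin. This
polynomial has the same expectation at $X$ and at $Y$.
\end{proof}

\begin{restated}{\ref{prop:tv}}
Let $Z\sim\mathcal N(M,Q)$. For any input, width and hyper-parameters,
$\TV(F,Z)\le\kappa B/\sqrt n$, with $\kappa=8\sqrt{17}/9$.
\end{restated}
\begin{proof}
There is nothing to prove if $\Theta=0$. Rescaling $(\emme^1,\esse^1)$ changes
neither side, so we can take $\Theta=4$. Let
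$$X_j=\frac{\Phi_jw_j}{\sqrt n}\,;\qquad
\beta_j=\frac{\E[\|w_j\|^2]^{3/2}\,\E[|\Phi_j|^3]}{n^{3/2}}\,;\qquad
\beta=\sum_{j=1}^n\beta_j\,.$$
By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E[\|w_j\|^2]^{3/2}
=\Big(\sum_i\big((\esse^1_{ij})^2+(\emme^1_{ij})^2\big)\Big)^{3/2}
\le\sqrt{q(2^{-2}+8^{-2})}\sum_i\big(2|\esse^1_{ij}|^3+8|\emme^1_{ij}|^3\big)\,,
\end{equation}
which gives $\beta\le\sqrt{17}\,B/\sqrt n$. It is thus enough to show that
$\TV(F,Z)\le\frac89\beta$. We can assume $\beta\le\frac54$, as otherwise this
bound exceeds $1$.

\medskip\noindent\emph{The variance rarely drops.}
Let $U_j=\sigma_j^2\Phi_j^2/n$ and $V_j=\min(U_j,1)$. We have $\sum_j\E[U_j]=4$
and $\E[U_j^{3/2}]\le\beta_j$. Since $u-\frac25u^{3/2}\le\min(u,1)\le u^{3/4}$ for
$u\ge0$, it follows that $\sum_j\E[V_j]\ge\frac72$ and $\sum_j\V[V_j]\le\beta$. As
$\E[V_j]\le1$,
$$T_j:=\sum_{k<j}V_k+\sum_{k>j}\E[V_k]\ge\frac52+\sum_{k<j}(V_k-\E[V_k])\,.$$
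Define the decreasing events $\Omega_j=\{T_1\ge1,\dots,T_j\ge1\}$, with $\Omega_0$
the whole space. The $V_k$'s are independent, so Kolmogorov's maximal inequality
yields
\begin{equation}\label{eq:kolm}
\Pp(\Omega_n^c)\le\frac{\beta}{(3/2)^2}=\frac49\,\beta\,.
\end{equation}

\noindent\emph{Swapping while the variance is large.}
Let $Z_1,\dots,Z_n$ be Gaussian vectors, independent of each other and of the
network, where $Z_j$ has the mean and covariance of $X_j$.
Lemma~\ref{lemma:gauss}(a), applied to $w_j$ and to $Z_j$, gives
$$\E[\|X_j\|^3]\le\sqrt3\,\beta_j\,;\qquad
\E[\|Z_j\|^3]\le\sqrt3\,\E[\|X_j\|^2]^{3/2}\le\sqrt3\,\beta_j\,.$$
Set $S_j=\sum_{k\le j}X_k+\sum_{k>j}Z_k$ and $G_j=S_j-X_j=S_{j-1}-Z_j$. Now
condition on $\Phi_1,\dots,\Phi_{j-1}$. This determines whether $\Omega_j$ occurs,
while $X_j$ and $Z_j$ keep their laws and stay independent of $G_j$. Moreover,
$G_j$ becomes Gaussian, and by \eqref{eq:cov} its covariance is
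$$\frac1n\sum_{k<j}\Phi_k^2\diag(\esse^1_k)^2+\sum_{k>j}\Cov[X_k]
\succeq T_j\Id\,.$$
On $\Omega_j$ we can therefore apply Lemma~\ref{lemma:gauss}(b). Since
$\frac{0.76}6\cdot2\sqrt3<\frac49$ and $\Omega_j\subseteq\Omega_{j-1}$, we find
that for every Borel set $A$
$$\Pp(\{S_j\in A\}\cap\Omega_j)
\le\Pp(\{S_{j-1}\in A\}\cap\Omega_{j-1})+\tfrac49\beta_j\,.$$
We have $S_n=F$ and $S_0\sim\mathcal N(M,Q)$. Summing over $j$ and adding
\eqref{eq:kolm} gives $\Pp(F\in A)\le\Pp(Z\in A)+\frac89\beta$. The same
inequality for the complement of $A$ completes the proof.
\end{proof}

\subsection{Initialisation and lazy training}\label{app:lazy}

\begin{restated}{\ref{prop:lazy}}
Let $\phi\not\equiv0$ be Lipschitz and $x\neq0$. There are constants $c,C>0$,
depending only on $\phi,x,p,q$, such that with $\hat\Pp$-probability at least
$1-C/n$, we have $\sup_{\Bb_J}B\le C(1+J^6/n)$ for all $0\le J\le c\sqrt n$.
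\end{restated}
\begin{proof}
Collect in $\theta_j\in\R^{2p+2q}$ the means and standard deviations of the
weights entering and leaving node $j$. By \eqref{eq:B},
$$H=\frac1n\sum_{j=1}^nh(\theta_j)\,;\qquad
\Theta=\frac1n\sum_{j=1}^nv(\theta_j)\,,$$
for two functions $h,v\ge0$ that depend on neither $j$ nor $n$. As $\phi$ is
Lipschitz, $|\Phi_j|$ is at most a constant times
$(1+\|\theta_j\|)(1+\sum_k|\zeta^0_{jk}|)$. Hence $h(\theta)\le K(1+\|\theta\|^6)$
for some constant $K$, and $v$ is continuous by dominated convergence.

Let $\theta_*$ be the point with all means $0$ and all standard deviations $1$.
For $\zeta\sim\mathcal N(0,1)$, we have
$v(\theta_*)=\E[\phi(\|x\|\zeta/\sqrt p)^2]>0$. So there are $a,\varepsilon>0$
such that $v\ge a$ within distance $2\varepsilon$ of $\theta_*$.

The initial values $\widetilde\theta_j$ are iid Gaussian vectors centred at
$\theta_*$, whose law does not depend on $n$. Let
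$\mu=\hat\E[\|\widetilde\theta_1\|^6]$ and
$\rho=\hat\Pp(\|\widetilde\theta_1-\theta_*\|\le\varepsilon)>0$. By Chebyshev's
inequality, with probability $1-O(1/n)$,
$$\frac1n\sum_{j=1}^n\|\widetilde\theta_j\|^6\le2\mu\qquad\text{and}\qquad
\#\{j:\|\widetilde\theta_j-\theta_*\|\le\varepsilon\}\ge\frac{\rho n}2\,.$$
On this event, take any $J\le c\sqrt n$, with $c=\varepsilon\sqrt\rho/2$, and any
point of $\Bb_J$. The displacements $d_j=\|\theta_j-\widetilde\theta_j\|$ satisfy
$\sum_jd_j^2\le J^2$. Thus at most $J^2/\varepsilon^2\le\rho n/4$ nodes have
$d_j>\varepsilon$, and at least $\rho n/4$ nodes lie within $2\varepsilon$ of
$\theta_*$. Also, $\|\theta_j\|^6\le32(\|\widetilde\theta_j\|^6+d_j^6)$ and
$\sum_jd_j^6\le J^6$. Therefore
$$\Theta\ge\frac{a\rho}4\,;\qquad H\le K\Big(1+64\mu+\frac{32J^6}n\Big)\,,$$
and the claim follows from $B=q^{1/2}H/\Theta^{3/2}$.
\end{proof}

\section{The Lyapunov ratio}\label{app:lyap}
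This remark is not needed for the Gaussian limit, and only serves to match
notations. In the appendix of \citet{clerico23}, the letter $B$ stands for
$B_{\mathrm L}=\frac1n\sum_j\E[\|Q^{-1/2}Y_j\|^3]$, where
$Y_j=\Phi_jw_j-\E[\Phi_jw_j]$. We check that $B_{\mathrm L}\le B$, so that
Proposition~\ref{prop:lazy} holds verbatim for $B_{\mathrm L}$.

Let $\bar\Phi_j=\Phi_j-\E[\Phi_j]$. Given $\Phi_j$, the vector $Y_j$ is Gaussian,
with mean $\bar\Phi_j\emme^1_j$ and covariance $\Phi_j^2\diag(\esse^1_j)^2$.
Lemma~\ref{lemma:gauss}(a) and H\"older's inequality, used as in
\eqref{eq:holder} with weights $2$ and $4$, give
$$\E[\|Y_j\|^3]\le\sqrt{\tfrac{15}{16}\,q}\,\sum_i
\big(2|\esse^1_{ij}|^3\,\E[|\Phi_j|^3]
+4|\emme^1_{ij}|^3\,\E[|\bar\Phi_j|^3]\big)\,.$$
Centring has norm at most $1$ on $L^2$ and at most $2$ on $L^\infty$, hence at
most $2^{1/3}$ on $L^3$ by Riesz--Thorin interpolation. So
$\E[|\bar\Phi_j|^3]\le2\E[|\Phi_j|^3]$. Since $Q\succeq\Theta\Id$ by
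\eqref{eq:cov}, we obtain $B_{\mathrm L}\le B$. Using the triangle inequality
instead of interpolation gives $B_{\mathrm L}\le4B$, which is already enough for
Proposition~\ref{prop:lazy}.

\end{document}
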